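\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\erf}{\operatorname{erf}}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\done}{\hfill{\small$\blacksquare$}}

\begin{document}

\title{A Short Proof of a Capacity Lower Bound for PAPR-Constrained Bandlimited Gaussian Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang, Zhou and Zhang bounded from below the capacity of the bandlimited Gaussian channel with a peak-to-average-power-ratio (PAPR) constraint, in terms of any bandlimited shaping pulse with finite peak superposition. Their proof rests on the vector entropy power inequality and on the formula for the entropy rate of a filtered process. We prove the same bound, for every such pulse, PAPR and SNR, without invoking either theorem. The proof consists of one change of variables, adapted from Rioul and Zamir, and Jensen's inequality, and it holds at every block length. We also give a family of pulses whose parameters have closed forms. Under a peak constraint it yields the factor 0.0475, where their numerical pulse search gave 0.04470, and it recovers the average-power capacity as the PAPR grows.
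\end{abstract}

\section{Introduction}
Shannon's bandlimited Gaussian channel (BLGC) \cite{Shannon48} is
\begin{equation}
Y(t)=X(t)+Z(t),
\end{equation}
with the input spectrum confined to $[-W,W]$ and with white Gaussian noise of power $\sigma_z^2\triangleq N_0W$ in that band. If only the average power of the input is limited, to $P$, the capacity is
\begin{equation}
\label{AP}
W\log_2(1+\mathrm{SNR})\ \textrm{bits/second},\quad \mathrm{SNR}\triangleq P/\sigma_z^2 .
\end{equation}
Under a peak power (PP) constraint $|X(t)|\le A$ no formula is known. Lower bounds of the form $W\log_2(1+\eta A^2/\sigma_z^2)$ were obtained with $\eta\approx0.0317$ by Shannon and with $\eta\approx0.0361$ by Shamai \cite{Shamai88}. Wang, Zhou and Zhang \cite{WZZ} imposed both constraints, which gives the PAPR-BLGC. Their main result, Proposition~1 below, is a lower bound in terms of a general shaping pulse. A numerical search over pulses then gave them $\eta=0.04470$. Peleg and Shamai \cite{PS24} have since reported a much larger $\eta$ for the PP-BLGC, by numerically assessing the volume of the set of admissible signals.

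The depth of the bound in \cite{WZZ} lies in a quoted lemma on the information rate of pulse amplitude modulation (PAM). Its proof, due to Shannon and written out in \cite[Lemmas~1 and~2]{ZZ17}, uses two theorems. The vector entropy power inequality (EPI) separates the signal from the noise. The entropy rate of the noiseless signal is then found from Shannon's filtering formula or Szeg\H{o}'s limit theorem. This second step is delicate, since the filter may have infinitely many taps on both sides and always has a null at the band edge. Another route is that of Shamai, Ozarow and Wyner \cite{SOW}, in which a whitened matched filter, obtained by spectral factorization, produces a scalar channel. The scalar EPI is then needed to reach the stated bound.

In this paper, the signal is never separated from the noise, so its entropy rate is not needed. In Sec.~II-A we write $n$ output samples as a function of independent Gaussian variables and change variables once. Two determinants appear, and the same application of Jensen's inequality bounds both. No limit theorem, spectral factorization or truncation of the pulse is used. In Sec.~II-B a telescoping sum replaces the numerical search for the PP-BLGC. Sec.~III treats the bandlimited optical intensity channel (BLOIC), and Sec.~IV concludes.

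The change of variables is Rioul's \cite{Rioul17}, in the form that Rioul and Zamir \cite{RZ19} used to prove the matrix EPI of Zamir and Feder \cite{ZF93}. Step~2 below is their argument, carried out for infinitely many variables. Lemma~1 is also known: for finite sums it is \cite[Lemma~2]{RZ19}, and for Toeplitz matrices it is the easy half of Szeg\H{o}'s theorem \cite{GS}. Our contributions are the observation that this argument, applied to symbols and noise together, does the work of both theorems, and the exact evaluation of the pulses in Sec.~II-B.

\section{Capacity Bounds for PAPR-BLGC}
As in \cite{Shannon48,WZZ}, capacity means
\begin{equation}
\label{C}
C=2W\sup\lim_{n\to\infty}\frac1n I(\mathbf X;\mathbf Y),
\end{equation}
where $\mathbf X$ and $\mathbf Y$ hold $n$ consecutive Nyquist samples of $X(t)$ and $Y(t)$. For a PAPR constraint $r>0$, the supremum is over bandlimited inputs with
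\begin{equation}
\label{PAPR}
X^2(t)\le rP,\qquad \lim_{\tau\to\infty}\frac1{2\tau}\int_{-\tau}^{\tau}\Ex[X^2(t)]\,\dd t\le P .
\end{equation}
The noise samples are independent and identically distributed (i.i.d.) $\mathcal N(0,\sigma_z^2)$. Logarithms are natural unless a base is shown.

\subsection{Capacity Lower Bound}
By a \emph{pulse} we mean a real, nonzero, finite-energy function $g$, bandlimited to $[-W,W]$, whose peak superposition
\begin{equation}
\label{S}
\mathcal S\triangleq\sup_t\sum_{j\in\mathbb Z}\Big|g\Big(t-\frac{j}{2W}\Big)\Big|
\end{equation}
is finite. With $\hat g$ its Fourier transform, put
\begin{equation}
\label{G}
\mathcal G\triangleq\exp\Big(\frac1{2W}\int_{-W}^{W}\log|2W\hat g(f)|^2\,\dd f\Big).
\end{equation}
Neither quantity depends on the unit of time, so \emph{we take $2W=1$ in all lemmas and derivations}. The input is the PAM waveform
\begin{equation}
\label{PAM}
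X(t)=\sum_{j\in\mathbb Z}X_j\,g(t-j)
\end{equation}
with bounded i.i.d.\ symbols $X_j$. The series converges boundedly, so $X(t)$ is bandlimited. The output samples are stationary, so the limit in (\ref{C}) exists.

\emph{Lemma 1}: Let $\boldsymbol\phi$ be a $\mathbb C^n$-valued function with $\int\boldsymbol\phi\boldsymbol\phi^*\dd\rho=\mathbf I$ for a measure $\rho$, and let $w$ be a bounded positive measurable function. Then
\begin{equation}
\label{Jensen}
\log\det\int w\,\boldsymbol\phi\boldsymbol\phi^*\,\dd\rho\ \ge\ \int\|\boldsymbol\phi\|^2\log w\,\dd\rho .
\end{equation}

\emph{Proof}: Multiplying $\boldsymbol\phi$ by a unitary matrix changes neither the hypothesis nor the two sides, so we may assume that the matrix on the left is diagonal. The left side is then $\sum_k\log\int w|\phi_k|^2\dd\rho$. Apply Jensen's inequality to each probability measure $|\phi_k|^2\dd\rho$. \done

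\emph{Lemma 2}: Let $g$ be a pulse. Let the symbols have a density $p$ that is positive and continuous on a compact interval and zero elsewhere, and put $\nu\triangleq e^{2h(X_0)}/(2\pi e)$, where $h$ is differential entropy. Then for every $n\ge1$,
\begin{align}
\frac1nI(\mathbf X;\mathbf Y)
&\ge\frac12\int_{-1/2}^{1/2}\log\Big(1+\frac{\nu|\hat g(f)|^2}{\sigma_z^2}\Big)\dd f\label{rate1}\\
&\ge\frac12\log\Big(1+\frac{\mathcal G\nu}{\sigma_z^2}\Big).\label{rate2}
\end{align}

\emph{Proof}: \emph{Step 1 (Gaussian coordinates).} Let $F$ and $\Phi$ be the distribution functions of $X_0$ and of $U\sim\mathcal N(0,1)$, and let $T\triangleq\nu^{-1/2}F^{-1}\circ\Phi$. Then $\sqrt\nu\,T(U)$ has density $p$. The function $T$ is bounded, and
\[
T'(u)=\frac{\Phi'(u)}{\sqrt\nu\,p(\sqrt\nu\,T(u))}
\]
is positive, bounded and continuous. Moreover $\log T'(U)$ is integrable, with
\begin{equation}
\label{zero}
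\Ex\log T'(U)=h(X_0)-h(U)-\tfrac12\log\nu=0 .
\end{equation}
Let the index $j$ now run over all the symbols and also over the $n$ noise samples. We may write
\[
\mathbf Y=\sum_j\mathbf a_jT_j(U_j),\qquad U_j\ \textrm{i.i.d.}\ \mathcal N(0,1).
\]
For a symbol, $T_j=T$ and $\mathbf a_j=\sqrt\nu\,(g(k-j))_{k=1}^n$. For a noise sample, $T_j$ is the identity and $\mathbf a_j$ is $\sigma_z$ times a coordinate vector. Every $T_j$ satisfies $\Ex\log T_j'(U_j)=0$, and $\sum_j\|\mathbf a_j\|<\infty$ by (\ref{S}). Put
\[
\mathbf K\triangleq\sum_j\mathbf a_j\mathbf a_j\tp\succeq\sigma_z^2\mathbf I,\qquad \mathbf q_j\triangleq\mathbf K^{-1/2}\mathbf a_j,
\]
so that $\sum_j\mathbf q_j\mathbf q_j\tp=\mathbf I$.

\emph{Step 2 (Lemma 1 in time).} Let $\mathbf V\triangleq\sum_j\mathbf q_jU_j\sim\mathcal N(\mathbf 0,\mathbf I)$ and $R_j\triangleq U_j-\mathbf q_j\tp\mathbf V$. These variables are jointly Gaussian and $\Ex[R_j\mathbf V]=\mathbf 0$, so $\mathbf V$ is independent of $R=(R_j)_j$. We have $\mathbf K^{-1/2}\mathbf Y=\Psi_R(\mathbf V)$, where
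\[
\Psi_R(\mathbf v)\triangleq\sum_j\mathbf q_jT_j(R_j+\mathbf q_j\tp\mathbf v).
\]
For fixed $R$ this map has Jacobian matrix $\sum_jT_j'(R_j+\mathbf q_j\tp\mathbf v)\mathbf q_j\mathbf q_j\tp$. The series converges uniformly, and its sum is continuous and positive definite. Hence $(\mathbf v-\mathbf v')\tp(\Psi_R(\mathbf v)-\Psi_R(\mathbf v'))>0$ for $\mathbf v\ne\mathbf v'$, and $\Psi_R$ is injective. Conditioning on $R$, changing variables, and applying Lemma~1 with counting measure, we get
\begin{align}
h(\mathbf K^{-1/2}\mathbf Y)&\ge h(\Psi_R(\mathbf V)\mid R)\notag\\
&=h(\mathbf V)+\Ex\log\det\sum_jT_j'(U_j)\mathbf q_j\mathbf q_j\tp\notag\\
&\ge h(\mathbf V)+\sum_j\|\mathbf q_j\|^2\,\Ex\log T_j'(U_j)\notag\\
&=h(\mathbf V).\label{chain}
\end{align}
The expectations are finite: the log-determinant is bounded above, and its lower bound is absolutely integrable because $\sum_j\|\mathbf q_j\|^2=n$. Since $h(\mathbf Y\mid\mathbf X)=h(\sigma_z\mathbf V)$, (\ref{chain}) says that
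\begin{equation}
\label{logdet}
I(\mathbf X;\mathbf Y)\ge\tfrac12\log\det(\mathbf K/\sigma_z^2).
\end{equation}

\emph{Step 3 (Lemma 1 in frequency).} Let $\boldsymbol\phi(f)=(e^{2\pi\mathrm ikf})_{k=1}^n$ on $[-\frac12,\frac12]$. The samples of $g$ are the Fourier coefficients of $\hat g$, so Parseval's identity gives
\[
\frac{\mathbf K}{\sigma_z^2}=\int_{-1/2}^{1/2}\Big(1+\frac{\nu|\hat g|^2}{\sigma_z^2}\Big)\boldsymbol\phi\boldsymbol\phi^*\,\dd f .
\]
Here $|\hat g|\le\mathcal S$ and $\|\boldsymbol\phi\|^2=n$, so Lemma~1 turns (\ref{logdet}) into (\ref{rate1}). Finally, (\ref{rate2}) is trivial if $\mathcal G=0$, and otherwise is Jensen's inequality for the convex function $\log(1+e^x)$. \done

It remains to choose the symbols. Let $\int g^2=1$ and $a\triangleq\sqrt{rP}/\mathcal S$. Symbols in $[-a,a]$ give $X^2(t)\le rP$. If they have mean zero, then $\Ex[X^2(t)]=\Ex[X_0^2]\sum_jg^2(t-j)$, whose time average is $\Ex[X_0^2]$. So (\ref{PAPR}) holds as soon as $\Ex[X_0^2]\le P$. We use the densities of \cite{WZZ}, which form one family indexed by $\lambda\ge0$:
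\[
p(x)=\frac{e^{-\lambda^2x^2/a^2}}{a\,z(\lambda)},\ \ |x|\le a,\qquad z(\lambda)\triangleq\int_{-1}^1e^{-\lambda^2u^2}\dd u .
\]
With $m(\lambda)\triangleq\Ex[X_0^2]/a^2$, the power condition reads $m(\lambda)\le\mathcal S^2/r$. Also $h(X_0)=\log(az(\lambda))+\lambda^2m(\lambda)$, that is,
\begin{equation}
\label{nu}
\frac\nu P=\frac{r\,z^2(\lambda)}{2\pi e\,\mathcal S^2}\,e^{2\lambda^2m(\lambda)} .
\end{equation}

1) If $r\le3\mathcal S^2$, take $\lambda=0$, for which $z=2$ and $m=\frac13$.

2) If $r>3\mathcal S^2$, take $\lambda>0$ with $m(\lambda)=\mathcal S^2/r$. Here $z(\lambda)=\sqrt\pi\erf(\lambda)/\lambda$, and integration by parts gives $2\lambda^2m(\lambda)=1-2e^{-\lambda^2}/z(\lambda)$. The equation for $\lambda$ is therefore
\begin{equation}
\label{lambda}
\frac{2\lambda^2\mathcal S^2}{r}=1-\frac{2\lambda e^{-\lambda^2}}{\sqrt\pi\erf(\lambda)} .
\end{equation}
It has exactly one positive solution, because $\dd m/\dd(\lambda^2)=-\mathrm{Var}(X_0^2/a^2)<0$ and $m$ runs from $\frac13$ to $0$.

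Inserting (\ref{nu}) in (\ref{rate2}) proves the main result of \cite{WZZ}.

\emph{Proposition 1}: For every pulse $g$ of energy $\frac1{2W}$, every $r>0$ and every SNR,
\begin{equation}
\label{LB}
C_{\textrm{PAPR-BLGC}}(r)\ge W\log_2\big(1+\eta_g(r)\,\mathrm{SNR}\big)\ \textrm{bits/second},
\end{equation}
where, with $\lambda$ the positive solution of (\ref{lambda}),
\begin{equation}
\label{eta}
\eta_g(r)=
\begin{cases}
\dfrac{2\mathcal Gr}{\pi e\mathcal S^2},& r\le3\mathcal S^2,\\[2ex]
\dfrac{\mathcal Gr\erf^2(\lambda)}{2e\lambda^2\mathcal S^2}\exp\Big(\dfrac{2\lambda^2\mathcal S^2}{r}\Big),& r>3\mathcal S^2 .
\end{cases}
\end{equation}

\emph{Remark}: Stopping at (\ref{rate1}) gives a stronger bound. As the SNR tends to zero its slope is proportional to $\nu$, whereas that of (\ref{rate2}) is proportional to $\mathcal G\nu$, and $\mathcal G\le1$ by Jensen's inequality.

\subsection{Pulse Selection}
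For the best pulses of \cite{WZZ}, the supremum (\ref{S}) was evaluated numerically. It can be found exactly if we take a fractional power of the cosine spectrum of \cite{Shamai88}. We use Cauchy's beta integral \cite[Eq.~5.12.5]{DLMF}: for $\beta>-1$ and real $t$,
\begin{align}
b_\beta(t)&\triangleq\int_{-1/2}^{1/2}(2\cos\pi f)^\beta e^{2\pi\mathrm ift}\,\dd f\notag\\
&=\frac{\Gamma(1+\beta)}{\Gamma(1+\frac\beta2+t)\,\Gamma(1+\frac\beta2-t)} .\label{Cauchy}
\end{align}

\emph{Lemma 3}: For $0<\beta\le1$, the function $g_\beta\triangleq b_\beta/\sqrt{b_{2\beta}(0)}$ is a pulse of unit energy, with
\begin{equation}
\label{GS}
\mathcal G=\frac1{b_{2\beta}(0)},\qquad
\frac{\mathcal S}{\sqrt{\mathcal G}}=2\max\{b_\beta(0),\,b_{\beta-1}(0)\}.
\end{equation}

\emph{Proof}: The energy follows from Parseval's identity, and $\mathcal G$ from Euler's integral $\int_{-1/2}^{1/2}\log(2\cos\pi f)\,\dd f=0$.

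Write $b=b_\beta$ and $c=b_{\beta-1}$. Both have even, nonnegative, integrable spectra, so both are even, are largest at $0$, and vanish at infinity. From $2\cos\pi f=e^{\pi\mathrm if}+e^{-\pi\mathrm if}$ we get
\[
b(t)=c(t-\tfrac12)+c(t+\tfrac12).
\]
For $\frac\beta2\le u\le1+\frac\beta2$ and integers $k\ge0$, (\ref{Cauchy}) shows that $(-1)^kb(u+k)\ge0$. Hence the following sum telescopes:
\[
\sum_{k\ge0}|b(u+k)|=c(u-\tfrac12).
\]
The function $s(t)=\sum_{k\in\mathbb Z}|b(t+k)|$ is even with period $1$, so let $0\le t\le\frac12$. Taking $u=1-t$ shows that the terms with $k<0$ sum to $c(t-\frac12)$. Those with $k\ge0$ sum to $c(t-\frac12)$ if $t\ge\frac\beta2$, and to $b(t)+c(t+\frac12)$ if $t\le\frac\beta2$. Thus $s(t)=2c(t-\frac12)$ in the first case and $s(t)=2b(t)$ in the second, and $\max s=2\max\{b(0),c(0)\}$. \done

\emph{Proposition 2}: As $r\to\infty$, $\sup_{0<\beta\le1}\eta_{g_\beta}(r)\to1$. Hence the gap between $C_{\textrm{PAPR-BLGC}}(r)$ and its upper bound (\ref{AP}) tends to zero, uniformly in the SNR.

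\emph{Proof}: Fix $\beta$ and let $r\to\infty$. Then $m(\lambda)\to0$, so $\lambda\to\infty$, and (\ref{lambda}) gives $2\lambda^2\mathcal S^2/r\to1$. By (\ref{eta}), $\eta_{g_\beta}(r)\to\mathcal G=1/b_{2\beta}(0)$, which tends to $1$ as $\beta\to0$. Comparing (\ref{LB}) with (\ref{AP}) shows that $\eta_{g_\beta}\le1$ and that the gap is at most $W\log_2(1/\eta_{g_\beta}(r))$. \done

For the PP-BLGC, apply Proposition~1 with $rP=A^2$ and $r\le3\mathcal S^2$. This gives $\eta=2\mathcal G/(\pi e\mathcal S^2)$. At $\beta=1$, (\ref{GS}) returns Shamai's value $\pi/(32e)$. At $\beta=0.6$, the two numbers in the maximum are
\[
\frac{\Gamma(1.6)}{\Gamma^2(1.3)}=1.1093\ldots,\qquad \frac{\Gamma(0.6)}{\Gamma^2(0.8)}=1.0986\ldots
\]
Both are below $1.11$, so $\eta>2/(2.22^2\pi e)>0.0475$ and
\begin{equation}
C_{\textrm{PP-BLGC}}\ge W\log_2\big(1+0.0475\,A^2/\sigma_z^2\big)\ \textrm{bits/second}.
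\end{equation}
This implies the bound $\eta=0.04470$ of \cite{WZZ}, with 0.26~dB to spare.

\section{Capacity Bounds for PAPR-BLOIC}
In the BLOIC the input obeys $0\le X(t)\le r\mathcal E$, and the time average of $\Ex[X(t)]$ is at most $\mathcal E$. Lemma~2 assumes neither centered symbols nor a normalized pulse, so it applies here as well.

Let $g$ be a pulse with $\int g=1$. By the sampling theorem, $\sum_jg(t-j)=\hat g(0)=1$. Take
\[
X_j=\frac{r\mathcal E}{2}+\frac{r\mathcal E}{\mathcal S}\Big(B_j-\frac12\Big),\qquad B_j\in[0,1]\ \textrm{i.i.d.}
\]
Then $0\le X(t)\le r\mathcal E$, and the mean constraint becomes $\Ex[B_0]\le\theta\triangleq\frac12+\frac{\mathcal S}{r}-\frac{\mathcal S}{2}$. Assume that $\theta>0$.

If $r\le2$, let $B_0$ be uniform, so that $h(B_0)=0$. If $r>2$, then $\theta<\frac12$. In that case let $B_0$ have density proportional to $e^{-\mu x}$, with $\mu>0$ chosen so that its mean $\frac1\mu-\frac1{e^\mu-1}$ equals $\theta$. Then $h(B_0)=\mu\theta+\log\frac{1-e^{-\mu}}{\mu}$. In both cases (\ref{rate2}) gives
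\begin{equation}
C_{\textrm{PAPR-BLOIC}}(r)\ge W\log_2\Big(1+\frac{\mathcal Gr^2e^{2h(B_0)}}{2\pi e\,\mathcal S^2}\cdot\frac{\mathcal E^2}{\sigma_z^2}\Big).
\end{equation}
This is \cite[Theorem~3]{ZZ17}, the general optical bound evaluated in \cite{WZZ}. We do not repeat that numerical evaluation.

\section{Conclusion}
The PAM lower bound for the PAPR-BLGC follows from one change of variables and one determinant inequality, used first in time and then in frequency. Keeping the noise together with the symbols makes the covariance matrix $\mathbf K$ invertible and the spectral weight at least one, so spectral nulls and long pulse tails need no separate treatment. Fractional cosine pulses make the bound explicit. We do not claim that they are optimal, and the capacity at finite PAPR remains unknown.

\begin{thebibliography}{11}
\bibitem{Shannon48} C.~E. Shannon, ``A mathematical theory of communication,'' \emph{Bell Syst. Tech. J.}, vol.~27, pp.~379--423 and 623--656, 1948.
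\bibitem{Shamai88} S.~Shamai (Shitz), ``On the capacity of a Gaussian channel with peak power and bandlimited input signals,'' \emph{AE\"U}, vol.~42, no.~6, pp.~340--346, 1988.
\bibitem{WZZ} Y.~Wang, J.~Zhou, and W.~Zhang, ``Capacity bounds for bandlimited Gaussian channels with peak-to-average-power-ratio constraint,'' arXiv:1805.11898, 2018.
\bibitem{PS24} M.~Peleg and S.~Shamai, ``On the capacity of the peak limited and band limited channel,'' arXiv:2410.04912, 2024.
\bibitem{ZZ17} J.~Zhou and W.~Zhang, ``On the capacity of bandlimited optical intensity channels with Gaussian noise,'' \emph{IEEE Trans. Commun.}, vol.~65, no.~6, pp.~2481--2493, 2017.
\bibitem{SOW} S.~Shamai (Shitz), L.~H. Ozarow, and A.~D. Wyner, ``Information rates for a discrete-time Gaussian channel with intersymbol interference and stationary inputs,'' \emph{IEEE Trans. Inf. Theory}, vol.~37, no.~6, pp.~1527--1539, 1991.
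\bibitem{Rioul17} O.~Rioul, ``Yet another proof of the entropy power inequality,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~6, pp.~3595--3599, 2017. See also ``Optimal transportation to the entropy-power inequality,'' arXiv:1701.08534, Sec.~VII.
\bibitem{RZ19} O.~Rioul and R.~Zamir, ``Equality in the matrix entropy-power inequality and blind separation of real and complex sources,'' arXiv:1901.06905, 2019.
\bibitem{ZF93} R.~Zamir and M.~Feder, ``A generalization of the entropy power inequality with applications,'' \emph{IEEE Trans. Inf. Theory}, vol.~39, no.~5, pp.~1723--1728, 1993.
\bibitem{GS} U.~Grenander and G.~Szeg\H{o}, \emph{Toeplitz Forms and Their Applications}. University of California Press, 1958.
\bibitem{DLMF} F.~W.~J. Olver, D.~W. Lozier, R.~F. Boisvert, and C.~W. Clark, Eds., \emph{NIST Handbook of Mathematical Functions}. Cambridge University Press, 2010.
\end{thebibliography}

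\end{document}
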